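# The Optimal Number of Unit-Step Weight Updates in Rounded Weighted-ℓ₁ Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal–dual penalty method of Burachik, Kaya and Price gives each of $m$ constraints its own weight, and moves the weight vector by one Euclidean unit after each subproblem. We determine, up to absolute constants, the worst-case number of updates of the best method with steps of at most this length. Subproblems are solved globally, and the method sees only their solutions and the function values there. Suppose that the initial weights become exact after being raised by the entries of a vector $b\neq0$, in an unknown order. We give an explicit quantity $K(b)$ such that every method, even a randomized one that knows $b$, needs more than $K(b)/170$ updates on some linear program, with probability at least $4/5$. A new square-root update, run with a small explicit rounding width and no knowledge of $b$, needs at most $1+51K(b)$. The original update has a worst case of order at least $m+\sqrt m\,\|b\|_2$, which exceeds the optimum by a factor $\Omega(m^{1/4})$ for every $b\ne0$. For $b=(1,0,\dots,0)$, the order $m$ improves to $\log\log m$ and no further. We also show that chasing covering constraints in $\ell_q^m$, for fixed $1<q<\infty$, has optimal competitive ratio of order $m^{(q-1)/q^2}$.

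**Key words:** Penalty function methods; Primal–dual methods; Nonconvex optimization; Oracle complexity; Lower bounds; Online covering.

**Mathematics Subject Classification:** 49M29; 68W27; 90C26; 90C60

## 1 Introduction

We study the problem

$$(P)\qquad \text{minimize } f(x)\ \text{ over } x\in X\ \text{ subject to } h(x)=0,\ g(x)\le 0,$$

with $m$ scalar constraints in total. Here $X$ is a compact metric space, $f:X\to\mathbb R$ is lower semicontinuous, $h$ and $g$ are continuous, and a feasible point exists.

Burachik, Kaya and Price [7] solve $(P)$ by minimizing a sequence of weighted-$\ell_1$ penalty functions whose corners have been rounded. Their Algorithm 1, with the step size used in all their experiments, updates the weights by a dual supergradient step of Euclidean length one. They prove that the primal iterates accumulate at solutions, and they report the largest computational gains when there are many constraints. Dolgopolik [11] extended the convergence theory to inexact subproblems. The dynamics of a relative with one penalty parameter are worked out in [6] for an optimal control problem.

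These results leave open how the number of subproblems must grow with $m$. The outer iteration bounds for augmented Lagrangian methods in [4, 12] concern a single penalty parameter, and do not address the cost of finding out *which* weights to raise. The question needs some charge for changing the weights, since otherwise one can make them all enormous at once. The numerical drawbacks of large weights and large steps are noted in [7, Remark 3.3 and Section 5.1]. We therefore keep the step length of [7] and leave everything else about the update free.

We make three contributions.

1. *A lower bound for all unit-step updates.* We classify problems by a vector $b$ of increments which, in some order, make the initial weights exact. Any method that learns about the problem only through its subproblems needs $\Omega(K(b))$ updates in the worst case, where $K(b)$ is given by (3). This holds for linear programs, and for methods that randomize, lower weights or adapt the rounding (Theorem 3.1). Up to a constant factor and an additive $O(\sqrt m)$, $K(b)$ is the sum of the $\lceil\sqrt m\rceil$ largest entries of $b$.

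2. *One update that attains the bound for every $b$.* It raises each weight in proportion to the square root of its share of the added penalty, and includes a small uniform increase. For a small explicit rounding width it needs $O(1+K(b))$ updates, without convexity or smoothness (Theorem 4.1).

3. *The distance of the original method from the optimum.* For small rounding widths and $b\neq0$, Algorithm 1 of [7] needs $\Theta(m+\sqrt m\|b\|_2)$ updates in the worst case. The lower bound holds for every prescribed sequence of widths (Theorem 5.1). Table 1 gives examples.

| Increments $b$ | Algorithm 1 of [7] | Best unit-step update |
|---|---|---|
| $(1,0,\dots,0)$ | $m$ | $\log\log m$ |
| $(R,0,\dots,0)$, $R\ge\sqrt m$ | $\sqrt m\,R$ | $R$ |
| $(1,\dots,1)$ | $m$ | $\sqrt m$ |
| worst $b$ of Euclidean norm $R\ge\sqrt m$ | $\sqrt m\,R$ | $m^{1/4}R$ |

Table 1: Order of the worst-case number of updates, for large $m$ and small rounding widths.

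The closest work in method comes from online algorithms, because each subproblem reveals a linear inequality with nonnegative coefficients that all exact weights satisfy. Following such *covering* constraints with $\ell_1$ movement cost has competitive ratio $\Theta(\log m)$; see [1, 5] and the extension in [3]. For arbitrary nested convex sets in $\ell_q^m$ the ratio is $\Theta(\max\{\sqrt m,m^{1-1/q}\})$, by a recent theorem of Chen, Liang and Wang [9] that sharpens [10]. Movement bounds involving two different norms appear in [14]. We show that covering constraints have ratio $\Theta(m^{(q-1)/q^2})$ for each fixed $1<q<\infty$ (Theorem 5.2). In Euclidean space this is $m^{1/4}$ in place of $\sqrt m$.

We borrow three ideas. Combining a multiplicative increase with a uniform one is standard in online covering [5]. Nested sets of candidates are a classical online adversary [2]. Instances that disclose their variables one at a time are standard in oracle complexity [8, 15]. To our knowledge, the square-root update, the quantity $K(b)$ and the matching bounds are new.

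Section 2 sets up the model and estimates $K(b)$. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the original update and the online problem, and Section 6 contains closing comments.

## 2 Definitions and Basic Facts

Logarithms are to base 2. We write $[t]_+:=\max\{t,0\}$, $e^i$ for the canonical vectors, and $\mathbf 1$ for the vector of ones. The optimal value of $(P)$ is $M_P$. The *violation vector* $r(x)\in\mathbb R^m_+$ has the entries $|h_i(x)|$ and $[g_j(x)]_+$.

For $t,w\ge0$, let $\eta(t,w):=t^2/(2w)$ if $t<w$, and $\eta(t,w):=t-w/2$ otherwise. On $\mathbb R_+$ the function $\eta(\cdot,w)$ is nonnegative, convex, nondecreasing and 1-Lipschitz, and

$$t-w/2\le\eta(t,w)\le t.\tag{1}$$

Put $p_i(x,w):=\eta(r_i(x),w)$. For weights $z\in\mathbb R^m_+$, the Lagrangian of [7] and its set of minimizers are

$$L_w(x,z):=f(x)+\langle z,p(x,w)\rangle,\qquad T(z,w):=\operatorname*{argmin}_{x\in X}L_w(x,z).$$

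The set $T(z,w)$ is nonempty by compactness. Comparison with a solution of $(P)$ gives

$$f(x)+\langle z,p(x,w)\rangle\le M_P\qquad\text{for all }x\in T(z,w).\tag{2}$$

Throughout, we fix a tolerance $\varepsilon>0$ and initial weights $z^0\in\mathbb R^m_+$.

**Definition 2.1** *A* unit-step rule *acts as follows at iteration $k=0,1,\dots$. It chooses $w_k\ge0$ and receives some $x_k\in T(z^k,w_k)$, with the values of the objective and the constraints at $x_k$. If $\|r(x_k)\|_\infty<\varepsilon$ it stops, and we set $N:=k$. Otherwise it chooses $z^{k+1}\in\mathbb R^m_+$ with $\|z^{k+1}-z^k\|_2\le1$. Its choices are measurable functions of $X$, the earlier answers and a random seed. If it never stops, $N:=\infty$.*

The stopping test is that of [7]. By (2), the final point also satisfies $f(x_N)\le M_P$. By *Algorithm 1* we mean the rule implemented in [7]: the sequence $(w_k)$ is prescribed, and

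$$z^{k+1}:=z^k+p(x_k,w_k)/\|p(x_k,w_k)\|_2 .$$

**Definition 2.2** *A vector $a\in\mathbb R^m_+$ is* exact *if $f(x)+\langle a,r(x)\rangle\ge M_P$ for all $x\in X$. It is* $\varepsilon$-exact *if this holds whenever $\|r(x)\|_\infty\ge\varepsilon$. For $b\in\mathbb R^m_+$, the class $\mathcal P(b)$ consists of the problems for which $z^0+b'$ is $\varepsilon$-exact for some rearrangement $b'$ of $b$.*

**Remark 2.1** Every problem $(P)$ belongs to such a class, since one can take $b=\varepsilon^{-1}(M_P-\min_Xf)\mathbf 1$. If the classical Lagrangian has a saddle point with multipliers $\lambda$, one can take $b_i=[|\lambda_i|-z_i^0]_+$.

**Definition 2.3** *For $t>0$ let $\Lambda(t):=\log\log\max\{2,1/t\}$. For $t>c>0$ let $\tau(t,c):=1+t+\Lambda(c)-\Lambda(t)$. Define*

$$K(b):=\inf_{c>0}\Big\{c\sqrt m+\sum_{i:\,b_i>c}\tau(b_i,c)\Big\}.\tag{3}$$

The first term is the cost of raising all weights by $c$. The term $\tau(b_i,c)$ will be the cost of locating and raising one weight for which this is not enough. Since $\Lambda$ is nonincreasing, $\tau(\cdot,c)$ is increasing and $\tau(t,c)\ge1+t$.

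**Proposition 2.1** *The function $K$ has the following properties.*

*(a) If $\sigma(b)$ is the sum of the $\lceil\sqrt m\rceil$ largest entries of $b$, then $\sigma(b)/2\le K(b)\le2\sigma(b)+2\sqrt m$.*

*(b) If $\|b\|_2\le R$, then $K(b)\le2m^{1/4}R+3m^{1/3}R^{2/3}$. For every $R\ge1$, some $b$ with $\|b\|_2=R$ has $K(b)\ge\max\{m^{1/4}R,\,m^{1/3}R^{2/3}\}/\sqrt2$.*

*(c) $K(e^1)=\log\log m+O(1)$ as $m\to\infty$.*

**Proof** (a) For every $c$ we have $\sigma(b)\le2c\sqrt m+\sum_{b_i>c}b_i$, which gives the left inequality. For the right one, let $c$ be one plus the $\lceil\sqrt m\rceil$-th largest entry. Then $\Lambda(c)=0$ and $c\sqrt m\le\sigma(b)+\sqrt m$, and fewer than $\sqrt m$ entries exceed $c$.

(b) We may assume $R>0$. For $t>c$ we have $\Lambda(c)-\Lambda(t)\le\log(1+\log(t/c))\le t/c$, so $\tau(t,c)\le(2+c)t^2/c^2$. Hence $K(b)\le c\sqrt m+(2+c)R^2/c^2$. The upper bound follows with $c=Rm^{-1/4}+R^{2/3}m^{-1/6}$.

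If $b$ has $n$ entries equal to $R/\sqrt n$ and the others zero, then

$$K(b)\ge\min\{R\sqrt{m/n},\ n+R\sqrt n\}.$$

Take $n=\lceil\sqrt m\rceil$ if $R\ge m^{1/4}$, and $n=\lceil m^{1/3}R^{2/3}\rceil$ if $1\le R<m^{1/4}$.

(c) The upper bound follows with $c=m^{-1/2}$. If $c\ge m^{-1/4}$ then $c\sqrt m\ge m^{1/4}$. Otherwise $\tau(1,c)\ge2+\Lambda(m^{-1/4})\ge\log\log m$. □

## 3 A Lower Bound for All Unit-Step Rules

### 3.1 Chain programs

Take nonzero vectors $u^1,\dots,u^n\in\mathbb R^m_+$, positive numbers $\beta_1,\dots,\beta_n$ and $A$, and $\kappa>1$. The associated *chain program* is the linear program with data

$$X:=\Big\{x\in\mathbb R^n_+:\sum_j\kappa^jx_j\le A\Big\},\qquad f(x):=-\sum_j\big(\langle z^0,u^j\rangle+\beta_j\big)x_j,\qquad g(x):=\sum_jx_ju^j .$$

Here $r=g$ on $X$ and $M_P=0$. Moreover,

$$L_0(x,z)=\sum_j\big(\langle z-z^0,u^j\rangle-\beta_j\big)x_j.\tag{4}$$

Thus $z^0+b'$ is exact whenever $\langle b',u^j\rangle\ge\beta_j$ for all $j$.

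In this section $u^j$ is the indicator vector of a nonempty set $S_j\subseteq\{1,\dots,m\}$, and

$$\kappa:=\frac{2(\|z^0\|_1+\max_j\beta_j)}{\min_j\beta_j},\qquad A\ge\varepsilon\sum_j\kappa^j .$$

We call the pair $(S_j,\beta_j)$ *link* $j$. Put $\mu_j(z):=\sum_{i\in S_j}[z_i-z^0_i]_+$, and say that link $j$ is *open at* $z$ if $\mu_j(z)<\beta_j/2$. An open link prevents termination and hides all later links.

**Lemma 3.1** *Suppose that link $j$ is open at $z\in\mathbb R^m_+$, and let $w\ge0$. Every $x\in T(z,w)$ satisfies $\|r(x)\|_\infty\ge\varepsilon$, and $x_l=0$ for $l>j$. Consequently $T(z,w)$, and the values of $f$ and $g$ on it, do not depend on $S_{j+1},\dots,S_n$.*

**Proof** Since $\eta(\cdot,w)$ is 1-Lipschitz, raising $x_j$ by $s>0$ changes $L_w$ by at most

$$s(\langle z-z^0,u^j\rangle-\beta_j)<-s\beta_j/2 .$$

So a minimizer satisfies $\sum_l\kappa^lx_l=A$. Some $x_l$ is then at least $\varepsilon$, and $g_i(x)\ge\varepsilon$ for $i\in S_l$.

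Suppose that $x_l>0$ for some $l>j$. Since $\eta(\cdot,w)$ is nondecreasing, replacing $x_l$ by zero increases $L_w$ by at most $x_l(\|z^0\|_1+\beta_l)\le\kappa x_l\beta_j/2$. We can then raise $x_j$ by $\kappa x_l$ without leaving $X$. The net change is negative, contradicting minimality. □

### 3.2 Hiding the weights

**Theorem 3.1** *Let $b\in\mathbb R^m_+\setminus\{0\}$. For every unit-step rule, which may depend on $b$, there is a linear program in $\mathcal P(b)$ on which*

$$\Pr\big[N>K(b)/170\big]\ge4/5$$

*when each subproblem is answered by its minimizer of least Euclidean norm. For this program, $z^0+b'$ is exact for some rearrangement $b'$ of $b$.*

**Proof** Assume $b_1\ge\dots\ge b_m$ and put $H:=K(b)/170$. If $H<1$, use the single link $(\{1\},b_1)$. It is open at $z^0$, so $N\ge1>H$.

Assume now that $H\ge1$. We construct a random chain program, independent of the seed, on which $N>H$ with probability at least $4/5$. Averaging then yields a fixed program.

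*Step 1: the parameters.* Let $c:=128H/\sqrt m$. By (3), $\sum_{b_i>c}\tau(b_i,c)\ge42H$. Let $s$ be the smaller of $\lceil m/2\rceil$ and the number of entries exceeding $c$. Since $\tau(\cdot,c)$ is increasing,

$$\sum_{i\le s}\tau(b_i,c)\ge21H.\tag{5}$$

For $i\le s$ and integers $\nu\ge0$, define

$$B_i:=\max\{2,1/b_i\},\qquad Q_i:=\lceil16B_i\rceil,\qquad D_{i,\nu}:=Q_i^{4^\nu-1}.$$

Then $D_{i,0}=1$ and $D_{i,\nu+1}=Q_i^3D_{i,\nu}^4$. Let $J_i$ be the largest $\nu$ such that either $\nu=0$ or $D_{i,\nu}\le\min\{1,b_i\}/c$. Since $b_i>c$ and $H\ge1$,

$$D_{i,J_i}\le b_i/c\qquad\text{and}\qquad D_{i,J_i}\le\max\{1,m/2\}.\tag{6}$$

Maximality of $J_i$ gives $Q_i^{4^{J_i+1}}=Q_iD_{i,J_i+1}\ge\max\{2,1/c\}$. Also $Q_i\le17B_i\le B_i^6$. Taking logarithms twice, we find $\Lambda(c)-\Lambda(b_i)\le2J_i+5$. Setting

$$\omega_i:=J_i+\max\{1,b_i/4\},$$

we obtain $\tau(b_i,c)\le6+b_i+2J_i\le10\omega_i$. By (5),

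$$\sum_{i\le s}\omega_i>2H.\tag{7}$$

*Step 2: the random program.* The links form $s$ consecutive *blocks*. Block $i$ has $J_i+1$ links, all with $\beta_j=b_i$. Their sets are nested and have the sizes $D_{i,J_i},\dots,D_{i,1},D_{i,0}$, in this order. The last set is a singleton $\{\alpha_i\}$.

The first set of block $i$ is drawn uniformly among the subsets of its size in $\{1,\dots,m\}\setminus\{\alpha_1,\dots,\alpha_{i-1}\}$. This pool has at least $\max\{1,m/2\}$ elements, so the draw is possible by (6). Each later set of the block is a uniformly drawn subset of its predecessor.

The $\alpha_i$ are distinct. Any rearrangement $b'$ with $b'_{\alpha_i}=b_i$ for $i\le s$ makes $z^0+b'$ exact, by (4). The number $n$ of links and the set $X$ are not random.

*Step 3: what the rule knows.* Put $k_1:=0$. Let $k_{j+1}$ be the first iteration $k\ge k_j$ at which link $j$ is not open at $z^k$, or $\infty$ if there is none. By Lemma 3.1, for $k_j\le k<k_{j+1}$ the rule does not stop, and its answer is determined by $z^k$, $w_k$ and $S_1,\dots,S_j$. Hence $N\ge k_{n+1}$. Induction on $j$ also shows:

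$(*)$ The time $k_j$ and, if it is finite, the vectors $z^0,\dots,z^{k_j}$ are determined by the seed and $S_1,\dots,S_{j-1}$.

This remains true if the rule lowers weights and reopens earlier links.

Call link $j$ *early* if $k_j\le H$ and $\mu_j(z^{k_j})\ge\beta_j/4$. Call a block *bad* if it has an early link, and *good* otherwise.

*Step 4: each block is bad with probability at most $1/10$.* Let $j$ be the first link of block $i$. Condition on the seed and $S_1,\dots,S_{j-1}$, and suppose that $k_j\le H$. By $(*)$ the vector $z^{k_j}$ is then fixed, and $\|z^{k_j}-z^0\|_2\le H$. By the Cauchy–Schwarz inequality, the mean of $[z_l^{k_j}-z_l^0]_+$ over the pool is at most $H\sqrt{2/m}$. Markov's inequality and (6) bound the probability that link $j$ is early by

$$\frac4{b_i}\cdot\frac{b_i}c\cdot H\sqrt{\frac2m}=\frac{\sqrt2}{32}<\frac1{20}.$$

Next let $j$ be a later link of the block, with $|S_j|=D_{i,\nu}$. Condition in the same way, and suppose that $k_j\le H$ and that link $j-1$ is not early. Both conditions are determined by the conditioning. Link $j-1$ is then open at iteration $k_{j-1}$. So $k_j>k_{j-1}$, and link $j-1$ is open at iteration $k_j-1$. Since the last step has length at most one,

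$$\mu_{j-1}(z^{k_j})\le b_i/2+\sqrt{D_{i,\nu+1}} .$$

By Markov's inequality, the conditional probability that link $j$ is early is at most

$$\frac4{b_i}\,\frac{D_{i,\nu}}{D_{i,\nu+1}}\Big(\frac{b_i}2+\sqrt{D_{i,\nu+1}}\Big)=\frac2{Q_i^3D_{i,\nu}^3}+\frac4{b_iQ_i^{3/2}D_{i,\nu}}\le\frac{0.045}{D_{i,\nu}},$$

where we used $Q_i\ge32$ and $b_iQ_i\ge16$. Since $\sum_\nu1/D_{i,\nu}<1.01$, these bounds sum to less than $1/20$. A union bound over the position of the first early link in the block proves the claim.

*Step 5: counting iterations.* By Step 4 and Markov's inequality, with probability at least $4/5$ the bad blocks carry less than half of $\sum_i\omega_i$. By (7), the good blocks then carry more than $H$.

Suppose that, in this event, $k_{n+1}\le H$. Every link $j$ of a good block $i$ has $\mu_j(z^{k_j})<b_i/4$ and $\mu_j(z^{k_{j+1}})\ge b_i/2$. Hence $k_{j+1}-k_j\ge1$. For the singleton link we also have $k_{j+1}-k_j\ge b_i/4$. Thus block $i$ contributes at least $\omega_i$ to $k_{n+1}$, and summing gives $k_{n+1}>H$, a contradiction. Therefore $N\ge k_{n+1}>H$ with probability at least $4/5$. □

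The next three remarks relax the model.

**Remark 3.1 (Longer steps)** A step of length $d>1$ can be cut into $\lceil d\rceil$ admissible steps, with the intermediate answers ignored. So for a rule with unrestricted steps, the theorem holds with $N$ replaced by $N+\sum_{k<N}\|z^{k+1}-z^k\|_2$.

**Remark 3.2 (Other outputs)** The bound does not depend on the stopping test, or on the chain program having an obvious solution. Append variables $\xi\in\mathbb R^{20}_+$, add $\kappa^{n+1}\sum_t\xi_t$ to the left side of the inequality defining $X$, and subtract $\beta_1\xi_\theta$ from $f$. Here $\theta$ is independent and uniform in $\{1,\dots,20\}$.

Exactness is preserved, and the exchange argument of Lemma 3.1 gives $\xi=0$ while a link is open. For large $A$, any point with $\|r\|_\infty<\varepsilon$ and $f\le M_P+\varepsilon$ has $\xi_\theta>\frac12\sum_t\xi_t$, and so identifies $\theta$. A rule that outputs a point of its choice after at most $K(b)/170$ updates therefore finds such a point with probability at most $1/5+1/20$.

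**Remark 3.3 (Derivatives)** Substitute $x_j=\phi(t_j)$, where $\phi(t)=te^{-1/t}$ for $t>0$ and $\phi(0)=0$. This is a smooth homeomorphism of $\mathbb R_+$ whose derivatives all vanish at $0$. On the resulting smooth nonconvex problems, the bound holds even if the rule receives all derivatives of the objective and constraints at its iterates.

## 4 An Optimal Update

### 4.1 The square-root rule

**Algorithm 2**

**Step 1** (*Initialization*) Set $k=0$, and choose a nonincreasing sequence $(w_k)$ with

$$0<w_k\le\frac{\varepsilon}{4\sqrt m\,(\|z^0\|_1+\sqrt m)} .$$

**Step 2** (*Subproblem*) Find $x_k\in T(z^k,w_k)$.

**Step 3** (*Stopping test*) If $\|r(x_k)\|_\infty<\varepsilon$, stop.

**Step 4** (*Update*) Let $y^k:=z^k-z^0$. Define the shares by $\pi^0_i:=1/m$ and, for $k\ge1$, by $\pi_i^k:=y_i^kr_i(x_k)/\langle y^k,r(x_k)\rangle$. Set

$$z_i^{k+1}:=z_i^k+\frac12\Big(\sqrt{\pi_i^k}+\frac1{\sqrt m}\Big),\qquad i=1,\dots,m.$$

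Increase $k$ by one and return to Step 2.

The shares sum to one, so each step is the average of two unit vectors. Algorithm 2 is thus a unit-step rule. Moreover,

$$y_i^k\ge\frac k{2\sqrt m}\qquad\text{for all }i,\tag{8}$$

so the shares are well defined.

**Remark 4.1** Every coordinate of the step is positive. The step can therefore be written as $s_k(p(x_k,w_k)+d^k)$ with $s_k>0$ and $d^k\ge0$, which is the general form allowed in [7, Section 4.1]. The implementation in [7] takes $d^k=0$.

### 4.2 Complexity analysis

Consider a problem in $\mathcal P(b)$. Since $K$ is symmetric, we rearrange $b$ so that $z^0+b$ is $\varepsilon$-exact. Define

$$I_k:=\{i:y_i^k<2b_i\},\qquad t_i^k:=\sqrt{b_iy_i^k},\qquad\delta_i^k:=t_i^{k+1}-t_i^k\ge0 .$$

The sets $I_k$ decrease with $k$. The next lemma shows that each iteration makes progress on $I_k$.

**Lemma 4.1** *For $1\le k<N$,*

$$\sum_{i\in I_k}\Big(32(\delta_i^k)^2+\frac{8(\delta_i^k)^4}{(t_i^k)^2}\Big)\ge\frac14 .$$

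**Proof** Drop the index $k$ and write $r=r(x_k)$. By (1), (2) and $\varepsilon$-exactness,

$$\langle z,r\rangle-\tfrac w2\|z\|_1\le M_P-f(x_k)\le\langle z^0+b,r\rangle .$$

We have $\|z\|_1\le k(\|z^0\|_1+\sqrt m)$. The choice of $w$, together with (8) and $\|r\|_\infty\ge\varepsilon$, gives

$$\tfrac w2\|z\|_1\le\frac{\varepsilon k}{8\sqrt m}\le\tfrac14\langle y,r\rangle .$$

Hence the numbers $\rho_i:=b_ir_i/\langle y,r\rangle=\pi_ib_i/y_i$ sum to at least $3/4$. For $i\notin I_k$ we have $\rho_i\le\pi_i/2$. It follows that $\sum_{i\in I_k}\rho_i\ge1/4$.

For $i\in I_k$ we have $t_i>0$, and the update gives

$$\delta_i(2t_i+\delta_i)=b_i(y_i^{k+1}-y_i^k)\ge\tfrac12b_i\sqrt{\pi_i}=\tfrac12t_i\sqrt{\rho_i}.$$

So $\rho_i\le(4\delta_i+2\delta_i^2/t_i)^2\le32\delta_i^2+8\delta_i^4/t_i^2$. Summing over $I_k$ finishes the proof. □

**Theorem 4.1** *For every $b\in\mathbb R^m_+$, every problem in $\mathcal P(b)$ and every choice of minimizers in Step 2, Algorithm 2 stops with $N\le1+51K(b)$.*

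**Proof** Fix $c>0$ and let $k_0:=\lceil4c\sqrt m\rceil$. For $k\ge k_0$, (8) gives $y_i^k\ge2c$. Therefore

$$b_i>c\quad\text{and}\quad c<t_i^k<\sqrt2\,b_i\qquad\text{for all }i\in I_k.\tag{9}$$

We divide the iterations $k_0\le k<N$ into three types.

(i) *$I_{k+1}\ne I_k$.* By (9), there is at most one such iteration for each $i$ with $b_i>c$.

(ii) *$I_{k+1}=I_k$ and $\sum_{i\in I_k}\delta_i^k\ge1/36$.* Each $t_i^k$ is nondecreasing in $k$, and stays below $\sqrt2\,b_i$ while $i\in I_k$. The number of these iterations is thus at most $36\sqrt2\sum_{b_i>c}b_i\le51\sum_{b_i>c}b_i$.

(iii) *$I_{k+1}=I_k$ and $\sum_{i\in I_k}\delta_i^k<1/36$.* If $(\delta_i^k)^3\le(t_i^k)^2$ for all $i\in I_k$, the sum in Lemma 4.1 would be at most $(32/36+8)\sum_{i\in I_k}\delta_i^k<1/4$. So some $i\in I_k$ has $(t_i^k)^{2/3}<\delta_i^k<1/36$. We charge the iteration to this $i$. Since $t_i^k<1/216$ and $i\in I_{k+1}$,

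$$(t_i^k)^{2/3}<t_i^{k+1}<\min\{1/30,\sqrt2\,b_i\}.\tag{10}$$

Suppose that $i$ is charged at least $J\ge1$ times, and let $t$ be the value of $t_i^{k+1}$ at the $J$-th charge. By (9), monotonicity and the left inequality in (10),

$$\log(1/t)\le(2/3)^J\log(1/c).$$

By the right inequality in (10),

$$1/t\ge\max\{30,1/(\sqrt2\,b_i)\}\ge\max\{2,1/b_i\}^{2/3}.$$

Together these give $(3/2)^{J-1}\le2^{\Lambda(c)-\Lambda(b_i)}$, and so $J\le1+2(\Lambda(c)-\Lambda(b_i))$.

Adding the three counts, we obtain

$$N\le1+4c\sqrt m+\sum_{b_i>c}\Big(2+51b_i+2\big(\Lambda(c)-\Lambda(b_i)\big)\Big)\le1+51\Big(c\sqrt m+\sum_{b_i>c}\tau(b_i,c)\Big).$$

It remains to take the infimum over $c$. □

Theorems 3.1 and 4.1 and Proposition 2.1(b) yield the following.

**Corollary 4.1** *For $b\ne0$, the least worst-case expected value of $N$ on $\mathcal P(b)$, among all unit-step rules, is $\Theta(1+K(b))$. On the union of the classes $\mathcal P(b)$ with $\|b\|_2\le R$, where $R\ge1$, it is*

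$$\Theta\big(m^{1/4}R+m^{1/3}R^{2/3}\big).$$

*The implied constants are absolute, and Algorithm 2 attains both orders.*

## 5 Comparison with Existing Methods

### 5.1 The normalized supergradient update

We first show that linear programs can steer Algorithm 1 along prescribed directions.

**Lemma 5.1** *Let $b\in\mathbb R^m_+$, let $u^1,\dots,u^n\in\mathbb R^m_+$ be unit vectors, and put $v^j:=\sum_{l<j}u^l$. Suppose that*

$$\langle v^j,u^j\rangle<\langle b,u^j\rangle\qquad\text{for }j=1,\dots,n.\tag{11}$$

*For every prescribed sequence $(w_k)$ there is a linear program, with $z^0+b$ exact, on which every run of Algorithm 1 has $N\ge n$.*

**Proof** Choose $\gamma\in(0,1)$ such that $\beta_j:=\langle v^j,u^j\rangle+\gamma\le\langle b,u^j\rangle$ for all $j$. Choose $\kappa>\max\{1,\|b\|_2/\gamma\}$. For the chain program with these data, $z^0+b$ is exact for every $A$.

At $z=z^0+v^j$, the coefficient of $x_l$ in (4) is at least $1-\gamma$ for $l<j$, equals $-\gamma$ for $l=j$, and is at least $-\|b\|_2$ for $l>j$. Comparing the vertices of the simplex $X$, we see that $A\kappa^{-j}e^j$ is the unique minimizer of $L_0(\cdot,z^0+v^j)$.

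Let $A\to\infty$ along any sequence, with an arbitrary run for each $A$. Suppose that $z^{j-1}\to z^0+v^j$, as is the case for $j=1$. By (1), the functions $\xi\mapsto A^{-1}L_{w_{j-1}}(A\xi,z^{j-1})$ converge uniformly to $L_0(\cdot,z^0+v^j)$ on the fixed simplex $A^{-1}X$. Hence $x_{j-1}/A\to\kappa^{-j}e^j$, and both $r(x_{j-1})/A$ and $p(x_{j-1},w_{j-1})/A$ tend to $\kappa^{-j}u^j$.

So for large $A$ the run does not stop at iteration $j-1$, and $z^j\to z^0+v^j+u^j$. By induction, $N\ge n$ eventually along the sequence. As the sequence and the runs were arbitrary, every sufficiently large $A$ works. □

**Theorem 5.1** *Let $b\in\mathbb R^m_+\setminus\{0\}$ and $R:=\|b\|_2$.*

*(a) For every prescribed sequence $(w_k)$ there is a linear program in $\mathcal P(b)$ on which every run of Algorithm 1 has $N\ge\max\{m,\sqrt m\,R/4\}$.*

*(b) If $w_k\le\varepsilon/(1+\|z^0\|_1+\|b\|_1)$ for all $k$, then Algorithm 1 has $N\le2m+2\sqrt m\,R$ on every problem in $\mathcal P(b)$.*

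**Proof** (a) Put the zero entries of $b$ first, and let $\hat b:=b/R$. Let $l(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. For $\theta>0$, let $u^j$ be the normalization of $e^{l(j)}+\theta\hat b$, a vector of norm at least one. Condition (11) reads

$$\langle v^j,e^{l(j)}+\theta\hat b\rangle<b_{l(j)}+\theta R.\tag{12}$$

If $R<4\sqrt m$, take $n=m$ and $\theta$ small. When $b_j=0$, the left side of (12) is at most $m\theta^2<\theta R$. When $b_j>0$, it tends to zero with $\theta$. So (12) holds.

If $R\ge4\sqrt m$, take $n=\lceil\sqrt m\,R/4\rceil$ and $\theta=1/\sqrt m$. With $k:=j-1<\sqrt m\,R/4$, the left side of (12) is at most

$$\lfloor k/m\rfloor+k\theta\hat b_{l(j)}+\theta\sqrt m\,\lceil k/m\rceil+k\theta^2\le b_{l(j)}+\frac{3k}m+1<b_{l(j)}+\frac R{\sqrt m}.$$

In both cases Lemma 5.1 applies.

(b) Rearrange $b$ so that $a:=z^0+b$ is $\varepsilon$-exact. For $k<N$, write $p^k:=p(x_k,w_k)$ and $y^k:=z^k-z^0$. By (1) and (2),

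$$\langle y^k-b,p^k\rangle\le\tfrac12w_k\|a\|_1\le\tfrac12(\varepsilon-w_k)\le\tfrac12\|p^k\|_2 .$$

Thus $\|y^{k+1}-b\|_2^2\le\|y^k-b\|_2^2+2$. For every finite $k\le N$ it follows that $\|y^k\|_2^2\le2R\|y^k\|_2+2k$. The steps are nonnegative unit vectors, so $k\le\|y^k\|_1\le\sqrt m\|y^k\|_2$. Hence $\|y^k\|_2\le2R+2\sqrt m$, and $k\le2\sqrt m\,R+2m$. □

The factor $\sqrt m$ in (b) also appears in the path length bounds for separable objectives in [13].

**Remark 5.1** Since $m^{1/3}R^{2/3}\le\max\{m^{1/4}R,\sqrt m\}$, Proposition 2.1(b) gives $1+K(b)=O\big(m^{-1/4}(m+\sqrt m\,R)\big)$. So for every $b\neq0$, the worst case of Algorithm 1 on $\mathcal P(b)$ exceeds that of Algorithm 2 by a factor $\Omega(m^{1/4})$. Table 1 follows from Theorem 5.1, Corollary 4.1 and Proposition 2.1.

### 5.2 Chasing covering constraints

A player starts at $0\in\mathbb R^m$ and receives, one at a time, finitely many constraints $\langle u,y\rangle\ge\beta$ with $u\in\mathbb R^m_+\setminus\{0\}$ and $\beta>0$. After each one, the player must move to a point that satisfies all constraints received so far, and pays the $\ell_q$ distance travelled. Let $R$ be the least $\ell_q$ norm of a point that satisfies the whole sequence. The *competitive ratio* of the player is the supremum of the total cost divided by $R$.

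**Theorem 5.2** *Let $1<q<\infty$ and $q':=q/(q-1)$. The optimal competitive ratio lies between $\frac14m^{(q-1)/q^2}$ and $(5+4q')\,m^{(q-1)/q^2}$.*

**Proof** For the lower bound it suffices to consider deterministic players. Replacing a random position by its mean preserves feasibility and does not increase the expected cost.

For at most $\lceil m^{1/q}\rceil$ rounds, choose $i$ with $y_i\le1/2$ and request $y_i\ge1$. Stop early if there is no such $i$. In either case the player has paid at least $m^{1/q}/2$, whereas $R\le\lceil m^{1/q}\rceil^{1/q}\le2m^{1/q^2}$.

For the upper bound, when the first constraint arrives, move to the positive multiple of $\mathbf 1$ of norm $\beta/\|u\|_{q'}$. This costs at most $R$, by Hölder's inequality. Afterwards, while the current constraint is violated, follow

$$\dot y_i=\Big(\frac{y_iu_i}{\langle y,u\rangle}\Big)^{1/q}+m^{-1/q}.$$

The right side is smooth on the positive orthant and has $\ell_q$ norm at most 2. All coordinates increase at rate at least $m^{-1/q}$. So each constraint is met in finite time and stays satisfied.

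Let $b\ge0$ satisfy all the constraints, with $\|b\|_q=R$, and let $c>0$. After total time $2cm^{1/q}$ we have $y\ge2c\mathbf 1$, so $y_i<2b_i$ implies $b_i>c$. During the motion, the numbers $\rho_i:=b_iu_i/\langle y,u\rangle$ sum to at least 1, and those with $y_i\ge2b_i$ sum to at most $1/2$. The potential

$$\Phi:=\sum_{b_i>c}\int_0^{\min\{y_i,2b_i\}}(2b_i/s)^{1/q}\,ds$$

lies between $0$ and $2q'\sum_{b_i>c}b_i\le2q'R^qc^{1-q}$. At almost every time after $2cm^{1/q}$,

$$\dot\Phi\ge\sum_{y_i<2b_i}(2\rho_i)^{1/q}\ge\Big(\sum_{y_i<2b_i}2\rho_i\Big)^{1/q}\ge1 .$$

The total time is therefore at most $2cm^{1/q}+2q'R^qc^{1-q}$. For $c=Rm^{-1/q^2}$ this equals $(2+2q')Rm^{(q-1)/q^2}$. Multiplying by the speed bound 2 and adding the first move gives the result. □

## 6 Conclusion

For weight updates of at most unit Euclidean length, the optimal worst-case number of subproblems is of order $1+K(b)$, for every number of constraints and every nonzero vector of increments. One simple update attains this order for all $b$ at once. The normalized supergradient update of [7] misses it by a factor $\Omega(m^{1/4})$.

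The results count globally solved subproblems, and say nothing about the work inside them. The hard programs have widely varying coefficients, and their number of variables may grow with $m$ and $b$. Algorithm 2 also uses a small rounding width from the start, which may make early subproblems harder. We have not tested it numerically, and its behaviour with a local solver remains to be studied.
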